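# Locating Overloaded Microservices via Retries

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end success rates say little about where a service network is overloaded. Each route supplies one equation, and services in series look like a single service. Differential retries (*DiffTry*) give each priority class its own retry limit, so the classes respond differently to the same overload. We ask how many classes are needed to reconstruct the overload from their completion rates.

We work in the *DiffTry* model with exact rates, independent attempts, and one limit per class at all hops. Represent each overloaded service by its vector of visit counts on the measured routes, and let $\delta$ be the largest ratio of size to rank among sets of these vectors. For any $P$ distinct limits we prove an exact threshold. Almost every choice of rejection probabilities is determined together with the visit counts, among explanations with no more overloaded services, if and only if $P>\delta$. In particular, two classes suffice on a tree in which no two overloaded services carry the same routes.

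On a single route we remove the word "almost". If each attempt limit is at least four times the previous one, then $P$ classes distinguish all multisets of at most $P$ rejection probabilities. Some spacing is necessary on long routes: the factor 4 cannot be lowered to $e^{\pi/\gamma_1}\approx1.249$, where $\gamma_1$ is the ordinate of the first nontrivial zero of the Riemann zeta function.

## I. Introduction

A request to a cloud application may cross many independently managed services. When it is lost, the client learns that its route failed, but often not where. Inferring internal loss from such observations is the subject of network tomography. Its basic obstacle is that success probabilities multiply along a route, so their logarithms form a linear system that usually has more unknowns than equations.

Lavi, Tavori, Levy and Bremler-Barr [1] recently proposed *DiffTry*, which protects valuable requests during overload by allowing them more retries. Their analysis computes the completion rate of each class from the rejection probabilities of the services. We study the inverse problem: *do the completion rates of the classes determine the overloaded services?*

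### A. Retry Classes as Measurements

Consider two routes that share a front end and continue to separate back ends. Suppose the front end rejects an attempt with probability $s_0=0.1$, and the back ends with $s_1=0.2$ and $s_2=0.5$. A class with one attempt per hop completes with probabilities $x_1=0.72$ and $x_2=0.45$. The probabilities $(0,\,0.28,\,0.55)$ explain these rates equally well and would clear the front end of blame.

Now add a class with two attempts per hop. Dividing its completion rate on route $r$ by $x_r$ gives $y_r=(1+s_0)(1+s_r)$, here $1.32$ and $1.65$. Whenever $s_1\ne s_2$,

$$\frac{1-s_0}{1+s_0}=\frac{x_1-x_2}{y_2-y_1}.$$

The right side equals $9/11$, which recovers $s_0=0.1$ and then $s_1$ and $s_2$. Only the four completion rates were used.

### B. Main Contributions

All results concern exact rates in the model of Sec. III.

We begin with one route (Sec. IV). If the $P$ attempt limits grow by factors of at least 4, the rates distinguish all multisets of at most $P$ rejection probabilities (Theorem 1). Thus one class per unknown suffices, and there are no exceptional cases.

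We then show that the spacing matters (Sec. V). For every large $d$, there are $d$ limits with ratio close to $1.249$ that fail on an open set of routes with $d$ overloaded services (Theorem 2). The failure comes from a zero of the zeta function.

Our main result treats general networks with unknown routing and arbitrary distinct limits (Sec. VI). Almost every overload is the unique smallest explanation of its rates exactly when the number of classes exceeds the density $\delta$ (Theorem 3). With fewer than $\delta$ classes, almost every overload has a continuum of explanations even when the routing is known.

## II. Related Work

With one mean loss rate per route, only the row space of the routing matrix is observable [2]. Known ways past this barrier use joint observations: multicast probes [3], striped unicast probes [4], second-order statistics [5], or network coding [6]. Joint cumulants can also reveal the routing matrix [7]. These methods generally treat links that lie on exactly the same routes as one logical link. We use only means, and we separate such services.

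On one route, the completion rates are, up to sign, *cyclic resultants* $\prod_i(s_i^n-1)$ [8]. Hillar and Levine [9] proved that the first $2^{d+1}$ of these determine a generic monic polynomial of degree $d$. Following Sturmfels and Zworski, they conjectured that $d+1$ suffice, and the one-route case of Theorem 3 agrees with that count. Their setting has no analogue of multiple routes or unknown visit counts. Theorem 1 also differs in kind: for roots in $(0,1)$ and suitable limits, it needs only $d$ values and no genericity.

The proof of Theorem 3 borrows from rigidity theory the idea that a rival explanation of generic data has the same tangent space [10], [11]. Its strict counting condition resembles the one for body–bar frameworks [12]. Our valuation lemma plays the role of the uniform position principle for curves [13].

Theorem 1 uses Chebyshev systems [14] and a classical integral identity for Riemann's $\xi$ function, of the kind surveyed in [15]. Arbitrary translates of Riemann's kernel are not totally positive, and a failure at order five is reported in [16]. We show that well-separated translates form a Chebyshev system of every order.

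## III. The Measurement Model

There are $P$ classes. Class $p$ has retry budget $k_p$ at every hop, and hence $n_p=k_p+1$ attempts, where $n_1<\dots<n_P$. Service $i$ rejects each attempt independently with probability $s_i$. A request that exhausts its attempts at some hop is lost.

We observe $R$ routes. A service with $s_i=0$ has no effect on them and is omitted. We call the remaining $d$ services on these routes *overloaded*. Service $i$ has a *visit vector* $a_i\in\mathbb Z_{\ge0}^R\setminus\{0\}$, whose entry $a_{i,r}$ counts its appearances on route $r$. As in [1, Sec. VI-F], class $p$ completes route $r$ with probability

$$C_{r,p}=\prod_{i=1}^d\bigl(1-s_i^{\,n_p}\bigr)^{a_{i,r}}.\tag{1}$$

The observer is given these $RP$ numbers. Every *profile* $s\in(0,1)^d$ can occur in the fluid model of [1]: fix the offered loads, propagate them with rejection probabilities $s$, and set each capacity equal to the resulting accepted rate.

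**Definition 1.** A *configuration* is a multiset of pairs $(a_i,s_i)$, $i=1,\dots,d$. It is *identified* if no other configuration with at most $d$ pairs has the same rates (1).

The order of services along a route does not enter (1), so it cannot be recovered.

## IV. Analysis of a Single Route

**Theorem 1.** *Suppose $n_{p+1}\ge4n_p$ for all $p<P$. If two multisets of at most $P$ numbers in $(0,1)$ give the same values of $\prod_i(1-s_i^{n_p})$ for $p=1,\dots,P$, then they are equal.*

Write $s=e^{-x}$ and $b(x)=x/(e^x-1)$. Then

$$-\log(1-e^{-nx})=\int_x^\infty b(ny)\,\frac{dy}{y}.\tag{2}$$

The main task is to bound the number of zeros of a linear combination of the functions $b(n_px)$.

### A. Separated Translates of Riemann's Kernel

Let

$$\Phi(t)=\sum_{k\ge1}\bigl(4\pi^2k^4e^{9t/2}-6\pi k^2e^{5t/2}\bigr)e^{-\pi k^2e^{2t}}.$$

This function is even and holomorphic for $|\operatorname{Im}t|<\pi/4$. By [17, Sec. 10.1],

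$$\int_{\mathbb R}\Phi(t)e^{(1/2-z)t}dt=\xi(z)=\tfrac12z(z-1)\pi^{-z/2}\Gamma(z/2)\zeta(z).\tag{3}$$

**Lemma 1.** *For $|\operatorname{Im}t|\le1/4$, we have $\Phi(t)\neq0$ and $|\Phi'(t)/\Phi(t)+4\pi\sinh2t|\le5$.*

*Proof.* By symmetry assume $\operatorname{Re}t\ge0$. Put $w=\pi e^{2t}$, so that $|w|\ge\pi$, $\operatorname{Re}w\ge0.877|w|$ and $|2w-3|\ge|w|$. Factoring out the first term of the series gives

$$\Phi=2e^{t/2}w(2w-3)e^{-w}(1+E),\qquad E=\sum_{k\ge2}k^2Q_ke^{-(k^2-1)w},$$

where $Q_k=k^2+3(k^2-1)/(2w-3)$. We have $|Q_k|\le2k^2$ and $|dQ_k/dt|\le4k^2$. The $k$th terms of $E$ and $E'$ are therefore at most $2k^4$ and $4k^6|w|$, respectively, times $e^{-0.877(k^2-1)|w|}$. Both bounds are largest at $|w|=\pi$, and summing gives $|E|<0.01$ and $|E'|<0.22$. In particular $\Phi\ne0$.

Since $4\pi\sinh2t=2w-2\pi^2/w$,

$$\frac{\Phi'}{\Phi}+4\pi\sinh2t=\frac92-\frac{2\pi^2-3}{w}+\frac{9}{w(2w-3)}+\frac{E'}{1+E}.$$

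Write $\pi/w=\sigma e^{i\theta}$ with $0<\sigma\le1$ and $|\theta|\le1/2$. The first three terms together have modulus at most $|4.5-(2\pi-3/\pi)\sigma e^{i\theta}|+\sigma^2$. This bound is convex in $\sigma$, equals $4.5$ at $\sigma=0$, and is below $3.6$ at $\sigma=1$. The last term has modulus below $0.23$. ∎

**Lemma 2.** *If the real numbers $t_1,\dots,t_m$ are pairwise at least $\log4$ apart, the Wronskian of the functions $\Phi(t-t_p)$ has no real zero.*

*Proof.* Fix $t\in\mathbb R$, and list the numbers $t-t_p$ as $\tau_0,\dots,\tau_{m-1}$ in order of increasing absolute value. Their separation gives $2|\tau_j|\ge j\log4$. Define

$$f_j^0(z)=\Phi(\tau_j+z),\qquad \kappa_j^l=(f_j^l)'/f_j^l,\qquad f_j^{l+1}=(\kappa_j^l-\kappa_l^l)f_j^l\quad(j>l).$$

The usual elimination identity for Wronskians reads

$$W(f_l^l,\dots,f_{m-1}^l)=f_l^l\,W(f_{l+1}^{l+1},\dots,f_{m-1}^{l+1}).$$

It therefore suffices to show that no $f_l^l$ vanishes at $0$.

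Let $r_l=2^{-l}/4$. Let $B_0=5$, and $B_l=9\cdot2^l$ for $l\ge1$. We prove by induction on $l$ that, for $j\ge l$ and $|z|\le r_l$, the function $f_j^l$ is holomorphic and nonzero, and

$$|\kappa_j^l(z)+4\pi\sinh2(\tau_j+z)|\le B_l.$$

Lemma 1 is the case $l=0$. For $j>l$, the hypothesis gives $\kappa_j^l-\kappa_l^l=-H(1+\eta)$, where

$$H=8\pi\sinh(\tau_j-\tau_l)\cosh(\tau_j+\tau_l+2z),\qquad|\eta|\le2B_l/|H|.$$

The $\sinh$ factor has modulus at least $\frac{15}{32}e^{|\tau_j-\tau_l|}$. The $\cosh$ factor has modulus at least $\frac12e^{|\tau_j+\tau_l|-2r_l}$, because $\operatorname{Re}e^{\pm4z}>0$. Since $|\tau_j-\tau_l|+|\tau_j+\tau_l|=2|\tau_j|$, we obtain

$$|H|\ge\tfrac{15\pi}{8}\,e^{-2r_l}\,4^{l+1}.$$

For $l=0$ this exceeds $14.2$, so $|\eta|<0.71$ and $|\log(1+\eta)|<1.25$. For $l\ge1$ it exceeds $18\cdot4^l$, so $|\eta|\le1/2$ and $|\log(1+\eta)|<0.7$. In both cases $f_j^{l+1}$ has no zero, and

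$$\kappa_j^{l+1}=\kappa_j^l+2\tanh(\tau_j+\tau_l+2z)+\bigl(\log(1+\eta)\bigr)'.$$

The hyperbolic tangent has modulus at most 1, since $|\operatorname{Im}2z|<\pi/4$. On $|z|\le r_{l+1}$, Cauchy's estimate bounds the last term by $8\cdot2^l\sup|\log(1+\eta)|$. The new error is thus at most $5+2+10\le B_1$ when $l=0$, and at most $9\cdot2^l+2+5.6\cdot2^l\le B_{l+1}$ when $l\ge1$. ∎

### B. Recovering the Rejection Probabilities

**Lemma 3.** *If $n_{p+1}\ge4n_p$ for all $p<m$, every nontrivial real combination $F(x)=\sum_{p\le m}c_pb(n_px)$ has at most $m-1$ zeros in $(0,\infty)$, counted with multiplicity.*

*Proof.* We first verify the identity

$$b''(x)=\frac1\pi\int_{\mathbb R}\Phi(t)\,e^{3t/2}\exp\Bigl(-\frac{x^2e^{2t}}{4\pi}\Bigr)dt.$$

Integrate both sides against $x^z\,dx$, with $\operatorname{Re}z>1$. The left side gives $z(z-1)\Gamma(z)\zeta(z)$. By (3), the right side gives $\frac1{2\pi}(4\pi)^{(z+1)/2}\Gamma(\frac{z+1}2)\xi(z)$. These agree by the duplication formula, and Mellin inversion proves the identity. Consequently

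$$F''(x)=\frac1\pi\int_{\mathbb R}\Bigl[\sum_pc_p\sqrt{n_p}\,\Phi(t-\log n_p)\Bigr]e^{3t/2}\exp\Bigl(-\frac{x^2e^{2t}}{4\pi}\Bigr)dt.$$

We use two classical facts.

- If all initial Wronskians of $m$ functions are nonzero on an interval, a nontrivial combination has at most $m-1$ zeros there [14, Ch. XI].
- The Laplace transform of a nonzero function has at most as many real zeros, with multiplicity, as the function has sign changes [18, Part V].

By Lemma 2 and the first fact, the bracket has at most $m-1$ zeros. By the second fact, in the variables $e^{2t}$ and $x^2/4\pi$, so does $F''$. Both $F$ and $F'$ tend to zero at infinity. Rolle's theorem therefore shows that $F$ has no more zeros than $F'$, and $F'$ no more than $F''$. ∎

*Proof of Theorem 1.* Put $x_i=-\log s_i$ and $x_i'=-\log s_i'$, and pad both lists to length $P$ with $+\infty$. Let

$$N(x)=\#\{i:x_i\le x\}-\#\{i:x_i'\le x\}.$$

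By (2), equality of the rates means that $\int_0^\infty N(x)\,b(n_px)\,dx/x=0$ for every $p$.

Suppose $N$ is not identically zero and has $m$ sign changes. It is integer-valued, vanishes at both ends of $[0,\infty]$, and has total variation at most $2P$. Hence $2(m+1)\le2P$.

Choose a nontrivial combination $F$ of $b(n_1x),\dots,b(n_{m+1}x)$ that vanishes at $m$ points separating the signs of $N$. By Lemma 3 these zeros are simple and there are no others. Then $NF$ has constant sign and nonzero integral against $dx/x$, a contradiction. ∎

**Corollary 1.** *Suppose $n_{p+1}\ge4n_p$ for all $p<P$. Among configurations with pairwise distinct rejection probabilities and at most $P$ overloaded visits per route, the rates determine the configuration.*

*Proof.* Theorem 1 recovers the multiset of probabilities on each route. The multiplicity of $s_i$ on route $r$ is $a_{i,r}$. ∎

## V. Examination of Closely Spaced Limits

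We next show that Theorem 1 needs a spacing assumption. The first nontrivial zero of $\zeta$ is $\frac12+i\gamma_1$, with $\gamma_1=14.1347\ldots$. The number $3\gamma_1=42.40\ldots$ lies between the consecutive ordinates $40.91\ldots$ and $43.32\ldots$ [19, Ch. 6], so $\zeta(\frac12+3i\gamma_1)\ne0$. Put

$$h=\pi/\gamma_1,\qquad q_*=e^h=1.2488\ldots.$$

**Theorem 2.** *For every sufficiently large $d$, the following holds for all rational $q$ close enough to $q_*$. Let $n_1,\dots,n_d$ be positive integers with $n_{p+1}=qn_p$. On a route with $d$ overloaded services, each visited once, there is a nonempty open set of profiles each of which has the same rates as a different multiset of $d$ rejection probabilities.*

*Proof.* We construct a combination of the $b(n_px)$ with too many sign changes, and then turn it into an ambiguity.

*An oscillating sum.* Let $\psi(t)=e^{-t/2}\bigl(b(e^t)-b(q_*e^t)\bigr)$, which is $O(e^{-|t|/2})$. The formula

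$$\int_0^\infty\bigl(b(x)-b(q_*x)\bigr)x^{z-2}dx=(1-q_*^{1-z})\Gamma(z)\zeta(z)$$

holds for $\operatorname{Re}z>1$, and by continuation for $\operatorname{Re}z>0$. Hence $\hat\psi(y)=\int\psi(t)e^{iyt}dt$ vanishes at $y=\gamma_1$ but not at $y=3\gamma_1$.

Define $g(t)=\sum_{j\in\mathbb Z}(-1)^j\psi(t+jh)$. It is real analytic and satisfies $g(t+h)=-g(t)$. For odd $m$ and every $t_0$,

$$\int_{t_0}^{t_0+h}g(t)e^{im\gamma_1t}dt=\hat\psi(m\gamma_1).$$

Taking $m=3$ shows that $g\not\equiv0$. Let $t_0$ be a point where $g$ changes sign. Then $g$ has the same sign near both ends of $(t_0,t_0+h)$. Taking $m=1$ shows that $g$ is orthogonal on this interval to the positive function $\sin\gamma_1(t-t_0)$, so it also takes the opposite sign there.

We obtain $t_1<t_2<t_3$ in this interval at which $g$ alternates in sign. It therefore alternates along the whole ordered sequence of points $t_l-kh$, $k\in\mathbb Z$. This is the Sturm–Hurwitz argument.

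*Truncation.* Let $g_d$ be the part of the sum with $0\le j\le d-2$. By the decay of $\psi$, there is an $M$ independent of $d$ such that $g_d$ and $g$ have the same sign at $t_l-kh$ whenever $M\le k\le d-2-M$. For large $d$ this gives at least $2d+1$ points of alternating sign.

Now $e^{t/2}g_d(t)=\sum_{p=1}^dc_pb(q_*^{p-1}e^t)$ for some real $c_p$. The alternation persists when $q_*$ is replaced by a nearby $q$. After rescaling $x$, the function $F(x)=\sum_pc_pb(n_px)$ changes sign from positive to negative at least $d$ times.

*Ambiguity.* The function $U(x)=\sum_pc_p\log(1-e^{-n_px})$ has derivative $F(x)/x$. It thus has strict local maxima $x_1^*<\dots<x_d^*$.

Let $\Psi(x)\in\mathbb R^d$ be the vector of logarithmic completion rates of the profile $(e^{-x_i})_i$. Then $c\cdot\Psi(x)=\sum_iU(x_i)$. Take a small closed ball $B$ around $x^*$, inside the region $0<x_1<\dots<x_d$, on which this sum has its unique maximum at $x^*$. Let $\beta$ be its maximum on $\partial B$.

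The half-space $\{y:c\cdot y>\beta\}$ is connected, misses $\Psi(\partial B)$, and is not contained in $\Psi(B)$. The Brouwer degree of $\Psi$ on $B$ is therefore zero throughout it. Hence a point $x\in B$ with $c\cdot\Psi(x)>\beta$ and nonzero Jacobian cannot be the only preimage of $\Psi(x)$ in $B$.

Such points form a nonempty open set. Indeed, the Jacobian is analytic, and it is not identically zero because the functions $b(n_px)$ are linearly independent. Distinct points of $B$ give distinct multisets. ∎

The infimum of the spacing factors for which Theorem 1 holds at all lengths therefore lies in $[q_*,4]$.

## VI. Analysis on a General Network

Corollary 1 treats each route separately. Routes that share services also constrain each other, and this can reduce the number of classes sharply. We now allow any limits $n_1<\dots<n_P$.

### A. The Density Threshold

For $Y\subseteq\{1,\dots,d\}$, let $\operatorname{rk}Y$ be the rank of the vectors $a_i$, $i\in Y$. Their *density* is

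$$\delta=\max_{Y\neq\emptyset}\frac{|Y|}{\operatorname{rk}Y}.$$

**Theorem 3.** *Fix visit vectors $a_1,\dots,a_d$ and $P$ distinct attempt limits.*

1. *If $P>\delta$, the configuration is identified for almost every $s\in(0,1)^d$.*
2. *If $P=\delta$, it is not identified for a nonempty open set of $s$. The rival configuration can be chosen to differ in its visit vectors only by doubling one of them.*
3. *If $P<\delta$, almost every $s$ has the same rates as a continuum of other profiles with the same visit vectors.*

In part 1 the rival may have arbitrary visit vectors. The rates thus reveal which routes pass through each overloaded service, and how often.

Replacing each $s_i$ by $s_i^{\gcd(n_1,\dots,n_P)}$, we may assume that the limits have gcd 1. Call $s$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every $s$ is generic. Define

$$u(z)=\bigl(\log(1-z^{n_p})\bigr)_p,\qquad v(z)=u'(z)=\Bigl(\frac{n_pz^{n_p-1}}{z^{n_p}-1}\Bigr)_p.$$

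Then $\log C=\sum_ia_i\otimes u(s_i)\in\mathbb R^{R\times P}$. The columns of its Jacobian are the vectors $a_i\otimes v(s_i)$, and we write $T$ for their span.

### B. The Tangent Space

**Lemma 4.** *Let $s$ be generic. Then $\dim T=d$ if and only if $P\ge\delta$. If $P>\delta$, some $\omega\in\mathbb R^{R\times P}$ orthogonal to $T$ has entries that are algebraically independent over $\mathbb Q$.*

*Proof.* The coordinates of $v$ vanish to different orders at $0$, so they are linearly independent. Choose rational $t_1,\dots,t_P\in(0,1)$ such that the $v(t_l)$ form a basis of $\mathbb R^P$.

Rado's theorem [20] states that one can choose linearly independent representatives from finite sets of vectors $E_1,\dots,E_d$ exactly when $\dim\operatorname{span}\bigcup_{i\in Y}E_i\ge|Y|$ for all $Y$. For $E_i=\{a_i\otimes v(t_l)\}_l$, this dimension is $P\operatorname{rk}Y$. So if $P\ge\delta$, some $d\times d$ minor of the Jacobian is a nonzero rational function over $\mathbb Q$, and it cannot vanish at a generic $s$. If $P<\delta$, some $|Y|$ columns lie in a space of dimension $P\operatorname{rk}Y<|Y|$.

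Now let $P>\delta$. Then $|Y|+1\le P\operatorname{rk}Y$ for all nonempty $Y$, so Rado's condition survives the duplication of any one $a_i$. Hence for each $i$ there is a rational $t$ with $a_i\otimes v(t)\notin T$.

Take a basis of $T^\perp$ with entries in $\mathbb Q(s)$. Form $\omega$ from it using $RP-d$ real coefficients that are algebraically independent over $\mathbb Q(s)$. The field $\mathbb Q(s,\omega)$ then has transcendence degree $RP$.

For each $i$, the rational function $\langle\omega,a_i\otimes v(z)\rangle$ is nonzero at the rational $t$ above, and it vanishes at $s_i$. So every $s_i$ is algebraic over $\mathbb Q(\omega)$. Thus $\mathbb Q(\omega)$ itself has transcendence degree $RP$. ∎

### C. Independence of the Candidate Solutions

Call a visit vector *primitive* if its entries have gcd 1. For such a vector $a$, let $Z_a$ be the set of nonzero complex zeros of

$$F_a(z)=\langle\omega,a\otimes v(z)\rangle.$$

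**Lemma 5.** *Let $P\ge2$, and let the entries of $\omega$ be algebraically independent over $\mathbb Q$. Then the numbers $1-z^{n_1}$, indexed by all pairs $(a,z)$ with $a$ primitive and $z\in Z_a$, are multiplicatively independent.*

*Proof.* Fix a pair $(a,z_0)$. It suffices to find a valuation that is positive on its number and zero on the numbers of all other pairs.

*Clearing denominators.* Let $L$ be the monic least common multiple of the polynomials $z^{n_p}-1$, and put $g_p=z^{1-n_1}Lv_p$. These are polynomials of the same positive degree, with leading coefficients $n_p$. For a root $\rho$ of $L$, the vector $g(\rho)=(g_p(\rho))_p$ is a nonzero multiple of the indicator vector of $\{p:\rho^{n_p}=1\}$. Also $g_1(0)\neq0$, and no $g_p$ vanishes away from $0$ and the roots of $L$. So the $g_p$ have no common root.

For each primitive $a'$, put $G_{a'}(z)=\langle\omega,a'\otimes g(z)\rangle$. It is nonzero at $0$ and at the roots of $L$, so its root set is $Z_{a'}$. It is homogeneous linear in $\omega$, with coprime coefficients in $\overline{\mathbb Q}[z]$. By Gauss's lemma it is irreducible over $K=\overline{\mathbb Q}(\omega)$, so its roots are simple and conjugate over $K$.

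*The valuation.* Let $\ell=\langle\omega,a\otimes\mathbf1\rangle$, and extend the $\ell$-adic valuation $\nu$ of $K$ to $\overline K$. For $c\in\overline{\mathbb Q}^P\setminus\{0\}$, the linear form $\langle\omega,a'\otimes c\rangle$ has valuation 1 if $a'=a$ and $c$ is parallel to $\mathbf1$. Otherwise it has valuation 0.

The leading coefficient of $G_{a'}$ corresponds to $c=(n_p)_p$, so it has valuation 0. All roots therefore have nonnegative valuation, and for each root $\rho$ of $L$,

$$\sum_{y\in Z_{a'}}\nu(\rho-y)=\nu\bigl(G_{a'}(\rho)\bigr).$$

Because the limits have gcd 1, the vector $g(\rho)$ is parallel to $\mathbf1$ only for $\rho=1$. Thus every term on the left is zero unless $(a',\rho)=(a,1)$. In that case the terms sum to 1.

Near $z=1$ we have $v_p(z)=\frac1{z-1}+\frac{n_p-1}{2}+O(z-1)$. It follows that $g'(1)$ is not parallel to $\mathbf1$, and so $\nu(G_a'(1))=0$. If two roots $y$ of $G_a$ had $\nu(1-y)>0$, the product rule would give $\nu(G_a'(1))>0$. So there is exactly one such root, say $y_0$.

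Since $1-y^{n_1}=\pm\prod_{\rho^{n_1}=1}(\rho-y)$, the valuation $\nu$ is positive on the number of the pair $(a,y_0)$ and zero on all the others. Compose $\nu$ with a $K$-automorphism of $\overline K$ that takes $z_0$ to $y_0$. This automorphism permutes every $Z_{a'}$, so the composite is the required valuation. ∎

### D. Proof of the Threshold

*Proof of Theorem 3.*

*Part 1.* Here $P\ge2$, since $\delta\ge1$. Let $s$ be generic, and let a configuration $(a_j',s_j')_{j\le d'}$ with $d'\le d$ have the same rates. Take logarithmic differentials of (1) in the space of Kähler differentials of $\mathbb Q(s,s')$ over $\mathbb Q$:

$$\sum_{i=1}^d\bigl(a_i\otimes v(s_i)\bigr)\,ds_i=\sum_{j=1}^{d'}\bigl(a_j'\otimes v(s_j')\bigr)\,ds_j'.$$

The $ds_i$ are linearly independent because $s$ is generic. By Lemma 4, the left side, viewed as a matrix, has rank $d$ and its columns span $T$. The right side is a sum of $d'\le d$ matrices of rank at most one. Hence $d'=d$, and every $a_j'\otimes v(s_j')$ lies in $T$.

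Choose $\omega$ as in Lemma 4. Write $a_i=m_i\hat a_i$ and $a_j'=m_j'\hat a_j'$ with $\hat a_i$ and $\hat a_j'$ primitive. Orthogonality gives $s_i\in Z_{\hat a_i}$ and $s_j'\in Z_{\hat a_j'}$.

Let $w(a,z)$ be the sum of the $m_i$ over indices with $(\hat a_i,s_i)=(a,z)$, and define $w'$ likewise for the rival. Equality of the class-1 rates on route $r$ says

$$\prod_{(a,z)}(1-z^{n_1})^{a_r\,(w(a,z)-w'(a,z))}=1.$$

By Lemma 5 all exponents vanish, for every $r$. So $w=w'$. The $s_i$ are distinct, so $w$ is supported on $d$ pairs. Each of these pairs must receive exactly one of the $d$ rival services, with the same multiplier. The two configurations coincide.

*Part 2.* Choose an inclusion-minimal nonempty $Y$ with $|Y|=P\operatorname{rk}Y$. Fix $i\in Y$ and put $Y'=Y\setminus\{i\}$. The space $V=\operatorname{span}\{a_j:j\in Y\}\otimes\mathbb R^P$ has dimension $|Y|$.

Take a generic profile $x^0$ on $Y'$, and let $e_1$ be the first unit vector of $\mathbb R^P$. We claim that the vectors $a_j\otimes v(x_j^0)$, $j\in Y'$, together with $a_i\otimes e_1$, form a basis of $V$. This is clear if $Y'$ is empty. Otherwise $Y'$ has density below $P$, by minimality. Lemma 4 then shows that the vectors indexed by $Y'$ are independent. It also supplies an $\omega$ orthogonal to them with algebraically independent entries, and such an $\omega$ is not orthogonal to $a_i\otimes e_1$.

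Put $\tilde u(\epsilon)=u(\epsilon^{1/n_1})$ for small $\epsilon\ge0$, and extend $\tilde u$ to an odd function. It is $C^1$, with $\tilde u'(0)=-e_1$. For $m=1,2$, the map

$$\Psi_m(x,\epsilon)=\sum_{j\in Y'}a_j\otimes u(x_j)+m\,a_i\otimes\tilde u(\epsilon)$$

is a local diffeomorphism into $V$ at $(x^0,0)$. The transition map $\Psi_2^{-1}\circ\Psi_1$ fixes the set $\{\epsilon=0\}$ pointwise, and its derivative at $(x^0,0)$ is $\operatorname{diag}(I,\frac12)$. It therefore preserves $\epsilon>0$ nearby.

Thus every profile with $s_{Y'}$ near $x^0$ and $s_i$ small has a rival in which $a_i$ is doubled. The services outside $Y$ are left unchanged.

*Part 3.* At a generic $s$ the Jacobian has its maximal rank, which is below $d$ by Lemma 4. The constant rank theorem gives a level set of positive dimension through $s$. ∎

### E. Applying the Threshold

The condition $P>\delta$ can be tested in polynomial time. By Edmonds' partition theorem [21], it holds exactly when, after duplicating any one visit vector, the vectors can be split into $P$ linearly independent sets.

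Call the routing *tree-like* if each route visits each service at most once, and the route sets of any two services are nested or disjoint.

**Corollary 2.** *Suppose the routing is tree-like and at most $m$ overloaded services have the same route set. Then any $2m$ distinct limits identify the configuration for almost every profile. In particular, two classes suffice when $m=1$, whatever the depth of the tree.*

*Proof.* Arrange the distinct route sets of a nonempty $Y$ in a forest under inclusion. Let $k$ be the number of sets that are not the union of their children. Each of these contains a route lying in none of its children, so their vectors are linearly independent and $k\le\operatorname{rk}Y$.

These $k$ sets include all the leaves. Every other set has at least two children, so there are at most $k-1$ others. Hence $|Y|\le m(2k-1)<2m\operatorname{rk}Y$, and Theorem 3 applies. ∎

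## VII. Conclusions

Differential retries make internal overload visible in end-to-end completion rates. In the model of Sec. III, the number of classes needed to identify almost every configuration, including its visit counts, is exactly $\lfloor\delta\rfloor+1$. On a single route, limits that grow by factors of 4 recover every multiset of rejection probabilities with one class per overloaded visit. Limits that grow by factors near $1.249$ can fail on long routes.

These are identifiability results for exact rates. We have not bounded the number of requests needed for estimation, and the model excludes correlated attempts and upstream retries of downstream failures. Theorem 2 gives no explicit route length. The exact spacing threshold in $[1.2488\ldots,4]$ remains open, as does the question of whether the limits $1,\dots,d$ distinguish all routes with $d$ overloaded visits.

## References

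[1] O. Lavi, J. Tavori, H. Levy, A. Bremler-Barr, "Prioritizing microservice requests via retries," arXiv:2610.20567, 2026.

[2] Y. Chen, D. Bindel, H. Song, R. Katz, "An algebraic approach to practical and scalable overlay network monitoring," *ACM SIGCOMM*, 2004.

[3] R. Cáceres, N. Duffield, J. Horowitz, D. Towsley, "Multicast-based inference of network-internal loss characteristics," *IEEE Trans. Inf. Theory* 45, 1999.

[4] N. Duffield, F. Lo Presti, V. Paxson, D. Towsley, "Network loss tomography using striped unicast probes," *IEEE/ACM Trans. Netw.* 14, 2006.

[5] H. X. Nguyen, P. Thiran, "Network loss inference with second order statistics of end-to-end flows," *ACM IMC*, 2007.

[6] P. Sattari, A. Markopoulou, C. Fragouli, M. Gjoka, "A network coding approach to loss tomography," arXiv:1005.4769.

[7] K. D. Smith, S. Jafarpour, A. Swami, F. Bullo, "Topology inference with multivariate cumulants: the Möbius inference algorithm," *IEEE/ACM Trans. Netw.* 30, 2022.

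[8] C. J. Hillar, "Cyclic resultants," *J. Symbolic Comput.* 39, 2005.

[9] C. J. Hillar, L. Levine, "Polynomial recurrences and cyclic resultants," *Proc. Amer. Math. Soc.* 135, 2007.

[10] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.* 33, 2005.

[11] J. Cruickshank, F. Mohammadi, A. Nixon, S. Tanigawa, "Identifiability of points and rigidity of hypergraphs under algebraic constraints," arXiv:2305.18990.

[12] R. Connelly, T. Jordán, W. Whiteley, "Generic global rigidity of body–bar frameworks," *J. Combin. Theory B* 103, 2013.

[13] E. Arbarello, M. Cornalba, P. Griffiths, J. Harris, *Geometry of Algebraic Curves I*, Springer, 1985.

[14] S. Karlin, W. Studden, *Tchebycheff Systems*, Interscience, 1966.

[15] P. Biane, J. Pitman, M. Yor, "Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions," *Bull. Amer. Math. Soc.* 38, 2001.

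[16] W. Michalowski, "On the Pólya frequency order of the de Bruijn–Newman kernel: certified failure at order five," arXiv:2602.20313, 2026.

[17] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford, 1986.

[18] G. Pólya, G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.

[19] H. M. Edwards, *Riemann's Zeta Function*, Academic Press, 1974.

[20] R. Rado, "A theorem on independence relations," *Quart. J. Math.* 13, 1942.

[21] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards* 69B, 1965.
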